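# Annealed Langevin dynamics recovers mixture weights at the optimal first-order rate despite slow mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed Langevin dynamics was introduced into generative modeling to give the modes of a target their correct weights, which Langevin dynamics alone fails to do. Yet the best general bound on its total variation error after time $T$ in dimension $d$ is of order $\sqrt{d/T}$, and faster rates have relied on mixing assumptions that multimodal targets violate. We show that the true worst-case rate is $d/T$, up to logarithms. The upper bound holds for every data distribution with a finite second moment, and the lower bound holds for every nonincreasing noise schedule. For bounded data the guarantee is pointwise: no mode, however rare, loses more than a fraction $\tilde O(d/T)$ of its weight. We then prove that the discretized sampler with $L^2$-accurate learned scores reaches accuracy $\epsilon$ in $\tilde O(d^{5/2}/\epsilon^2)$ steps, and that $\epsilon^{-2}$ is optimal for its step-size rule. Earlier bounds without a mixing assumption scale as $d^3/\epsilon^6$ times a smoothness constant.

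## 1 Introduction

The sampler of Song and Ermon [1, 2] runs Langevin dynamics on a noised copy of the data while lowering the noise level. Unlike the reverse-time SDE, it has no drift term that accounts for the motion of its target. It therefore lags behind, and it is biased even with exact scores in continuous time. The error within a mode can be repaired later. An error in the weights of separated modes is permanent.

The size of this bias for general data has been open. The best bound that needs no mixing assumption is the action bound of [3, 4]. It gives total variation error $\tilde O(\sqrt{d/T})$ and leads to $\epsilon^{-6}$ steps after discretization. To our knowledge, neither a faster general rate nor a matching lower bound was known.

Our starting point is the work of Dennehy, Muthukumar, Willett and Chandramoorthy [5] on reverse-time diffusion samplers. They stress that distributions with nearly equal scores can have very different mode weights. They show that the weights are determined at intermediate noise levels, and that a schedule which hurries through those levels distorts the weights while leaving each mode intact. We ask how much a lagging sampler distorts these weights.

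**We show that the lag of annealed Langevin dynamics is accounted for by one explicit reweighting, a slight tempering of the target.** If the log noise level falls at speed $\kappa$, the sampler follows $p^{1/(1+\kappa)}$ in place of the noised density $p$. The weights are then distorted by $\kappa$ times the variation of $\log p$, and mixing times play no role. The error is governed by

$$\delta=\frac{d\Lambda^2}{T},\qquad \Lambda=\log\frac{\sigma_{\max}}{\sigma_{\min}}. \tag{1}$$

Our contributions are the following.

- For any data with a finite second moment, the total variation error is $O(\delta)$ and the $\chi^2$ error is $O(\delta^2)$. For bounded data, the output density is at least $e^{-3\delta}$ times the target density everywhere (Theorem 3.1).
- No nonincreasing noise schedule achieves worst-case error below a constant times $\min(1,d/T)$ (Theorem 3.3).
- With learned scores, $\tilde O(d^{5/2}/\epsilon^2)$ Euler steps suffice, with no smoothness or isoperimetric assumption (Theorem 4.1). The exponent of $\epsilon$ cannot be improved for this step-size rule (Proposition 4.2).

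## 2 Preliminaries: annealed Langevin dynamics

**Noising process.** Let $X^*\sim\mu$ on $\mathbb R^d$ with $\mathbb E|X^*|^2\le R^2$, and let $Z\sim\mathcal N(0,I)$ be independent of $X^*$. Write $p_\sigma$ for the density of $X=X^*+\sigma Z$ and $s_\sigma=\nabla\log p_\sigma$ for its score. The target is $p_{\sigma_{\min}}$, as is usual for data with no regularity. In all upper bounds on this path we assume $\sigma_{\max}\ge R$ and $\Lambda\ge1$.

**Sampling process.** Following [1], steps at level $\sigma$ are proportional to $\sigma^2$. In continuous time,

$$dx_t=\sigma_t^2\,s_{\sigma_t}(x_t)\,dt+\sqrt2\,\sigma_t\,dB_t,\qquad t\in[0,T]. \tag{2}$$

Unless stated otherwise, the schedule is geometric: $\sigma_t=\sigma_{\max}e^{-\kappa t}$ with $\kappa=\Lambda/T$. Thus $\delta=\kappa d\Lambda=\kappa^2dT$. We write $\pi_t=p_{\sigma_t}$ for the moving target and $\nu_t$ for the law of $x_t$.

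**Discretization and score matching loss.** Given score estimates $\hat s_n$ and a number of steps $N$, set $\eta=T/N$ and iterate

$$x_{n+1}=x_n+\eta\,\sigma_{n\eta}^2\,\hat s_n(x_n)+\sqrt{2\eta}\,\sigma_{n\eta}\,\xi_n,\qquad \xi_n\overset{\text{iid}}{\sim}\mathcal N(0,I). \tag{3}$$

The estimates need only be measurable. Their error is the excess training loss of [1]:

$$\mathcal L=\frac1N\sum_{n<N}\mathcal L_n,\qquad \mathcal L_n=\sigma_{n\eta}^2\,\mathbb E_{\pi_{n\eta}}|\hat s_n-s_{\sigma_{n\eta}}|^2 .$$

Throughout, $c$ and $C$ denote positive universal constants, and $\lesssim$ hides such a constant.

## 3 Matching bounds for the annealing bias

The process (2) would track $\pi_t$ exactly if $\kappa\sigma_t^2s_{\sigma_t}$ were added to its drift. Girsanov's theorem therefore gives $\mathrm{KL}(\pi_T\|\nu_T)\le\delta/4$ when $\nu_0=\pi_0$. This is the action bound [3, 4] in our units. The next theorem improves it quadratically.

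**Theorem 3.1 (First-order bias for arbitrary data).** *Suppose $\delta\le1/8$. The dynamics (2) satisfies:*

*(a)* $\mathrm{TV}(\nu_T,\pi_T)\le\mathrm{TV}(\nu_0,\pi_0)+C\delta$.

*(b)* $\sqrt{\chi^2(\nu_T\|\pi_T)}\le e^{\delta}\sqrt{\chi^2(\nu_0\|\pi_0)}+C\delta$.

*(c) If $|X^*|\le R$ almost surely, $\sigma_{\max}\ge R/\kappa$ and $\nu_0=\mathcal N(0,(1+\kappa)^2\sigma_{\max}^2I)$, then*

$$\nu_T\ge e^{-3\delta}\pi_T\qquad\text{and}\qquad \mathrm{KL}(\pi_T\|\nu_T)+\chi^2(\nu_T\|\pi_T)\le C\delta^2 .$$

*Proof sketch.* Put

$$\theta=\frac{\kappa}{1+\kappa},\qquad \ell_\sigma=\log\frac{(2\pi\sigma_{\min}^2)^{-d/2}}{p_\sigma}\ge0,\qquad q_t=\pi_t\,e^{\theta\ell_{\sigma_t}}. \tag{4}$$

The function $q_t$ solves the Fokker–Planck equation of (2) with an additional killing term. Hence the dynamics carries $q_0$ to a measure that dominates $q_T\ge\pi_T$. Since $\ell_\sigma$ is of order $d\Lambda$, the measure $q_0$ is within $O(\delta)$ of $\pi_0$. Part (b) also uses an $L^2$ stability estimate, which comes from the log-Sobolev inequality of the *noise*. The full proof is in Appendix B. ∎

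**Remark 1 (Mixture weights).** Let $\mu=\sum_i\gamma_i\mu^{(i)}$ have any number of components, of any shapes and separations. Assign each generated sample to a component according to its posterior probabilities at level $\sigma_{\min}$, and let $\hat\gamma_i$ be the resulting weights. In the setting of (c), data processing gives

$$\hat\gamma_i\ge e^{-3\delta}\gamma_i\ \text{ for every }i,\qquad \sum_i\frac{(\hat\gamma_i-\gamma_i)^2}{\gamma_i}\le C\delta^2 .$$

The same mechanism applies to the variance-preserving path used in [4, 5]. Let $\varphi$ be the standard Gaussian density, and let $\bar p_u$ be the density of $e^{-u}X^*+\sqrt{1-e^{-2u}}\,Z$.

**Proposition 3.2.** *Let $0<u_0<u_1$ and $\kappa=(u_1-u_0)/T$. If $x_0\sim\varphi$ and $dx_t=\nabla\log\bar p_{u_1-\kappa t}(x_t)\,dt+\sqrt2\,dB_t$, then*

$$\mathrm{TV}(\mathrm{Law}(x_T),\bar p_{u_0})\le\kappa\big(\mathrm{KL}(\bar p_{u_0}\|\varphi)+1\big)+\mathrm{TV}(\bar p_{u_1},\varphi).$$

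### 3.1 Effect of the noise schedule

One might hope to do better by slowing down at selected levels, or by holding the final level for a long time. In the worst case, this gains at most a polylogarithmic factor.

**Theorem 3.3 (Lower bound for every schedule).** *For every $d\ge1$ and $T>0$, there is a distribution $\mu$ with $\mathbb E|X^*|^2\le C\max(d,T)\,\sigma_{\min}^2$ such that the following holds. For every $\sigma_{\max}\ge2\sigma_{\min}$ and every nonincreasing schedule $\sigma:[0,T]\to[\sigma_{\min},\sigma_{\max}]$, the dynamics (2) started from $p_{\sigma_{\max}}$ satisfies*

$$\mathrm{TV}(\nu_T,p_{\sigma_{\min}})\ge c\min(1,d/T).$$

*Proof sketch.* The data is a mixture of centered Gaussians with different variances. Halving the final noise level shifts the weights of spherical shells by order $d/T$. The score restores these weights so weakly that they relax only on the time scale $T$. A stochastic ordering shows that errors made at earlier levels have the same sign, so they cannot compensate. See Appendix C. ∎

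**Remark 2.** Let $T\ge d$ and $\sigma_{\max}=CT^2\sigma_{\min}$ with $C$ large, so that replacing the exact start by a Gaussian one has negligible effect. Over data with second moment $O(T\sigma_{\min}^2)$, the worst-case error of the best schedule lies between $c\,d/T$ and $C\,d\log^2(2T)/T$. The annealing time needed for accuracy $\epsilon$ is thus $\tilde\Theta(d/\epsilon)$.

## 4 Step complexity with learned scores

A Girsanov analysis charges discretization error at every step, so the total grows with $T$. We show that its leading part is another reweighting, which is paid only once.

**Theorem 4.1 (Discretized sampler).** *Let $0<\epsilon\le1/100$ and $\sigma_{\max}\ge(R+d\sigma_{\min})/\epsilon$. Run (3) from $\mathcal N(0,\sigma_{\max}^2I)$ with*

$$T=\frac{d\Lambda^2}{\epsilon},\qquad N=\Big\lceil\frac{d^{5/2}\Lambda^3}{\epsilon^2}\Big\rceil .$$

*Then $\mathrm{TV}(\mathrm{Law}(x_N),p_{\sigma_{\min}})\le C\big(\epsilon+\sqrt{T\mathcal L}\big)$.*

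*Proof sketch.* We compare the chain with the measures $p_\sigma(1+\kappa\ell_\sigma)(1+\eta\psi_\sigma)$, where $\psi_\sigma=\sigma^2\Delta\sqrt{p_\sigma}/\sqrt{p_\sigma}$. The first factor cancels the motion of the target, and the second cancels the leading Euler error. After conditioning on the data point, the remaining one-step error can be bounded by Hermite expansions. The bound involves the one-step variance of a test function. Along a bounded martingale these variances have a bounded sum, so that part of the error adds in quadrature. See Appendix D. ∎

**Proposition 4.2.** *Run (3) with exact scores, any constant $\eta\in(0,1]$ and any nonincreasing levels in $[\sigma_{\min},\sigma_{\max}]$. Start from $p_{\sigma_{\max}}$, where $\sigma_{\max}\ge2\sigma_{\min}$. For data equal to either the point mass at $0$ or $\mathcal N(0,\max(N\eta,8)\sigma_{\min}^2I)$, the error in total variation is at least $c\min(1,\sqrt{d/N})$.*

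### 4.1 Related Work

**Guarantees without mixing assumptions.** Guo, Tao and Chen [3] introduced the action bound. Cordero-Encinar, Akyildiz and Duncan [4] applied it to the variance-preserving path. With $L$-Lipschitz scores they obtain $\mathrm{KL}\le\epsilon^2$ in $O(d\max(R^2,d)^2L^2/\epsilon^6)$ steps. Theorem 4.1 concerns the original path and step sizes of [1], in total variation. It lowers both exponents, removes $L$, and depends on $R$ only logarithmically. Baldassari et al. [6] give dimension-uniform bounds for preconditioned dynamics on Gaussian mixtures. Nagler, Falk and Habring [7] recently improved $\epsilon^{-6}$ to $\epsilon^{-2}$ by changing to underdamped dynamics. On the Gaussian noising path, our result shows that $\epsilon^{-2}$ needs no momentum.

**Guarantees with mixing assumptions.** Lee, Lu and Tan [8] analyze the sampler of [1] under a log-Sobolev inequality. Tracking bounds under such inequalities appear in [9, 10, 11], and Halmos and Hanin [12] prove an adiabatic bound in terms of the spectral gap. These constants can deteriorate exponentially with the separation of the modes.

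**Tools.** That a power of a noised density obeys a Feynman–Kac equation is due to Skreta et al. [13, Propositions 3.1 and 3.2], who use it to reweight particles toward tempered targets. Identity (6) below is an instance of their calculation. Our contribution is to choose the exponent so that the underlying diffusion is the unweighted sampler (2), and to use the sign of the potential to bound its bias. Appendix D uses the perturbed test function method [14]. First-order corrections such as $\eta\psi$ are classical for invariant measures of ergodic Euler schemes [15, 16]. Here they are used without ergodicity.

**Other score-based samplers.** For DDPM, Li and Yan [17] obtained an analogous improvement from a square-root rate to a first-order rate, by a different argument. The best score-based samplers need only $\tilde\Theta(\sqrt d)$ sufficiently accurate queries on smoothed bounded data [18, 19]. Annealed Langevin dynamics does not compete with these, and our lower bounds show that part of the gap is intrinsic.

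## 5 Conclusion

We determined the worst-case bias of annealed Langevin dynamics on the Gaussian noising path, up to logarithms. Finite annealing speed and finite step size both act, to leading order, as explicit reweightings of the target. This is why the mode weights are accurate to first order even when the dynamics cannot move between modes at low noise.

**Limitations.** The dependence of the step complexity on dimension remains between $d$ and $d^{5/2}$. Theorem 4.1 lowers the noise at every step and does not cover coarse ladders with many steps per level. The pointwise and $\chi^2$ bounds assume exact scores and continuous time. The lower bounds concern the dynamics (2) and (3) with the step scaling of [1].

## References

1. Y. Song, S. Ermon. Generative modeling by estimating gradients of the data distribution. NeurIPS, 2019.
2. Y. Song, S. Ermon. Improved techniques for training score-based generative models. NeurIPS, 2020.
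3. W. Guo, M. Tao, Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. arXiv:2407.16936.
4. P. Cordero-Encinar, Ö. D. Akyildiz, A. B. Duncan. Non-asymptotic analysis of diffusion annealed Langevin Monte Carlo for generative modelling. arXiv:2502.09306.
5. A. Dennehy, R. Muthukumar, R. Willett, N. Chandramoorthy. Diffusion models recover accurate mixture weights despite score function insensitivity. arXiv:2607.15485.
6. L. Baldassari, J. Garnier, K. Sølna, M. V. de Hoop. Dimension-free multimodal sampling via preconditioned annealed Langevin dynamics. arXiv:2602.01449.
7. L. Nagler, A. Falk, A. Habring. Annealed underdamped Langevin dynamics. arXiv:2609.32446.
8. H. Lee, J. Lu, Y. Tan. Convergence for score-based generative modeling with polynomial complexity. arXiv:2206.06227.
9. P. Cattiaux, P. Cordero-Encinar, A. Guillin. Diffusion annealed Langevin dynamics: a theoretical study. Preprint, 2025.
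10. A. Habring, M. Zach. Forward-KL convergence of time-inhomogeneous Langevin diffusions. arXiv:2601.22349.
11. Y. Xin, J. Zhan, Z. Zhang. Rényi tracking bounds for Langevin dynamics with moving targets. arXiv:2609.17577.
12. P. Halmos, B. Hanin. The score Hamiltonian: mapping diffusion to adiabatic transport. arXiv:2606.05217.
13. M. Skreta et al. Feynman–Kac correctors in diffusion: annealing, guidance, and product of experts. arXiv:2503.02819.
14. G. Papanicolaou, D. Stroock, S. R. S. Varadhan. Martingale approach to some limit theorems. Duke Turbulence Conference, 1977.
15. D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. Stoch. Anal. Appl., 1990.
16. B. Leimkuhler, C. Matthews. Rational construction of stochastic numerical methods for molecular sampling. Appl. Math. Res. Express, 2013.
17. G. Li, Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959.
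18. Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
19. S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
20. W. Jiang, C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. Ann. Statist., 2009.
21. L. Devroye, A. Mehrabian, T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

## Appendix A Notation and basic estimates

| Symbol | Definition | In words |
|---|---|---|
| $\lvert\cdot\rvert$ | Euclidean or Frobenius norm | Size of a vector or tensor |
| $\lVert\cdot\rVert_r$ | $L^r$ norm under the law of $(X^*,Z)$ | Moment norm |
| $\zeta$ | $\lvert Z\rvert^2-d$ | Fluctuation of the noise energy |
| $L_t$ | $\Delta+\langle\nabla\log\pi_t,\nabla\rangle$ | Langevin generator |
| $L_t^*q$ | $\pi_tL_t(q/\pi_t)$ | Its Lebesgue adjoint |

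We use the standard facts $\sigma s_\sigma(X)=-\mathbb E[Z\mid X]$, $\ \sigma^2\Delta p_\sigma/p_\sigma=\mathbb E[\zeta\mid X]$, and $\|\zeta\|_r\le C_r\sqrt d$.

**Lemma A.1.** *For every $\sigma>0$ we have $\sigma^2|s_\sigma(x)|\le|x|+R$. For $\sigma\in[\sigma_{\min},\sigma_{\max}]$ we have $\mathbb E\,e^{\ell_\sigma(X)/(d+1)}\le Ce^\Lambda$, and hence $\|\ell_\sigma\|_r\le C_rd\Lambda$.*

*Proof.* As in [20], Jensen's inequality gives

$$\tfrac12\sigma^2|s_\sigma(x)|^2\le\log\mathbb E[e^{|Z|^2/2}\mid X=x]=\log\frac{(2\pi\sigma^2)^{-d/2}}{p_\sigma(x)}\le\frac{\mathbb E|x-X^*|^2}{2\sigma^2}.$$

For the second claim, rescale so that $\sigma_{\max}=1$, and put $w=1+|x|^2/d$. Then $\int p_\sigma w\le3$ and $\int w^{-d}=(\pi d)^{d/2}\Gamma(d/2)/\Gamma(d)\le C^d$. By Hölder's inequality,

$$\mathbb E\,e^{\ell_\sigma/(d+1)}\le e^{\Lambda}\int p_\sigma^{d/(d+1)}\le e^\Lambda\Big(\int p_\sigma w\Big)^{d/(d+1)}\Big(\int w^{-d}\Big)^{1/(d+1)}\le Ce^\Lambda.$$

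The moment bound follows from Markov's inequality. ∎

## Appendix B Upper bounds in continuous time

### B.1 The tempering identity

Both continuous samplers have generator $D_tL_t$. In both cases there is a reference function $m$ such that $\ell_t=\log(m/\pi_t)$ satisfies

$$\partial_t\pi_t=\kappa D_t\,\pi_tL_t\ell_t. \tag{5}$$

For (2), take $D_t=\sigma_t^2$ and $m=(2\pi\sigma_{\min}^2)^{-d/2}$, so that (5) is the reversed heat equation. For Proposition 3.2, take $\pi_t=\bar p_{u_1-\kappa t}$, $D_t=1$ and $m=\varphi$, so that (5) is the reversed Ornstein–Uhlenbeck equation.

The drifts are smooth, with linear growth by Lemma A.1. So for bounded continuous $F$, the function $g_t(x)=\mathbb E[F(x_T)\mid x_t=x]$ is bounded and continuous. It solves $\partial_tg+D_tL_tg=0$ classically for $0<t<T$.

**Lemma B.1.** *Let $q_t=\pi_te^{\theta\ell_t}$ with $\theta=\kappa/(1+\kappa)$, and suppose $\sup_t\int q_t<\infty$. Then*

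$$\int Fq_T=\int g_0q_0-\theta^2\int_0^T\!\!\int D_t|\nabla\ell_t|^2\,g_tq_t\,dx\,dt .$$

*Proof.* Since $q_t=\pi_t^{1-\theta}m^\theta$ and $(1-\theta)\kappa=\theta$, equation (5) gives $\partial_tq=\theta D\,q\,L\ell$. Also $L^*q=\pi Le^{\theta\ell}=q(\theta L\ell+\theta^2|\nabla\ell|^2)$. Therefore

$$\partial_tq=D\,L^*q-\theta^2D|\nabla\ell|^2q. \tag{6}$$

Let $\chi_r(x)=\chi(x/r)$, where $\chi$ is a smooth radially nonincreasing cutoff, equal to $1$ on the unit ball and $0$ outside radius $2$. Then

$$\frac{d}{dt}\int\chi_rgq=-\theta^2D\int\chi_r|\nabla\ell|^2gq-D\int gq\,\big(L\chi_r+2\theta\langle\nabla\chi_r,\nabla\ell\rangle\big).$$

By linear growth, the last bracket is bounded uniformly in $r\ge1$, and it vanishes on $|x|<r$. For $F\ge0$, integrate in time and let $r\to\infty$, using dominated and monotone convergence. General $F$ follows by linearity. ∎

### B.2 Proof of Theorem 3.1

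Since $\delta\le1/8$, we have $4\theta(d+1)\le1$. Lemma A.1 and Jensen's inequality give $\|e^{\theta\ell_t}\|_4\le C$. Consequently,

$$\|e^{\theta\ell_t}-1\|_2\le\theta\|\ell_t\|_4\|e^{\theta\ell_t}\|_4\lesssim\delta,\qquad \big\|\sigma_t^2|s_{\sigma_t}|^2e^{\theta\ell_t}\big\|_2\lesssim d. \tag{7}$$

**(a)** For $0\le F\le1$, Lemma B.1 gives

$$\int F\pi_T\le\int Fq_T\le\int g_0q_0\le\int g_0\,d\nu_0+\mathrm{TV}(\nu_0,\pi_0)+C\delta .$$

Since $\int g_0\,d\nu_0=\int F\,d\nu_T$, this proves (a).

**(b)** Let $G(t)=\int g_t^2\pi_t$. We have $\partial_t(g^2)=2\sigma_t^2|\nabla g|^2-\sigma_t^2L_t(g^2)$. The same cutoff argument gives, in integrated form,

$$G'=2\sigma_t^2\,\mathbb E|\nabla g_t(X)|^2-\kappa\,\mathbb E[g_t(X)^2\zeta].$$

Condition on $X^*$. The variational formula for entropy and the Gaussian log-Sobolev inequality give

$$\kappa\,\mathbb E_Z[g^2\zeta]\le\mathrm{Ent}_Z(g^2)+\mathbb E_Z[g^2]\log\mathbb Ee^{\kappa\zeta}\le2\sigma_t^2\,\mathbb E_Z|\nabla g|^2+2\kappa^2d\,\mathbb E_Z[g^2],$$

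where we used $\kappa\le1/4$. Thus $G'\ge-2\kappa^2dG$, and $\|g_t\|_{L^2(\pi_t)}\le e^\delta\|F\|_{L^2(\pi_T)}$. By Lemma B.1,

$$\int F\,d(\nu_T-\pi_T)=\int g_0\,d(\nu_0-\pi_0)-\int g_0(q_0-\pi_0)+\int F(q_T-\pi_T)+\theta^2\!\int_0^T\!\!\int\sigma_t^2|s_{\sigma_t}|^2g_tq_t .$$

By Cauchy–Schwarz, (7) and $\theta^2dT\le\delta$, the right side is at most

$$\big(e^\delta\sqrt{\chi^2(\nu_0\|\pi_0)}+C\delta\big)\,\|F\|_{L^2(\pi_T)}.$$

Duality proves (b).

**(c)** For $|y|\le R$ we have $|x-y|^2\ge|x|^2/(1+\kappa)-R^2/\kappa$. Insert this bound into $q_0=\pi_0^{1/(1+\kappa)}m^\theta$ to get

$$q_0\le(1+\kappa)^d\exp\Big(\theta d\Lambda+\frac{R^2}{2\kappa\sigma_{\max}^2}\Big)\nu_0\le e^{3\delta}\nu_0 .$$

For $F\ge0$, Lemma B.1 now gives $\int F\pi_T\le e^{3\delta}\int F\,d\nu_T$.

Next put $v=(1+\kappa)^2$. Convexity of $\chi^2$ and a Gaussian integral give

$$1+\chi^2(\nu_0\|\pi_0)\le\big(1-(v-1)^2\big)^{-d/2}e^{\kappa^2/(2-v)}\le1+C\kappa^2d .$$

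Part (b) then yields $\chi^2(\nu_T\|\pi_T)\lesssim\delta^2$. Finally, $\mathrm{KL}(\pi_T\|\nu_T)\le\chi^2(\pi_T\|\nu_T)\le e^{3\delta}\chi^2(\nu_T\|\pi_T)$. ∎

### B.3 Proof of Proposition 3.2

Here $q_t=\pi_t^{1-\theta}\varphi^\theta$ has mass at most $1$ by Hölder's inequality. For $0\le F\le1$, Lemma B.1 gives

$$\int F\pi_T-\mathbb EF(x_T)\le\int(\pi_T-q_T)_++\int(q_0-\varphi)_+ .$$

The second term is at most $\mathrm{TV}(\pi_0,\varphi)$, because $q_0\le\max(\pi_0,\varphi)$. The first is at most $\theta\,\mathbb E_{\pi_T}(\log(\pi_T/\varphi))_+\le\kappa(\mathrm{KL}(\pi_T\|\varphi)+1)$. ∎

## Appendix C Lower bounds

In both proofs we rescale so that $\sigma_{\min}=1$.

### C.1 Proof of Theorem 3.3

**The data.** Fix a smooth probability density $k$ supported on $[0,11]$ and positive on $(0,11)$. Let $U\sim k$ and $G\sim\mathcal N(0,I)$ be independent. Put $A=\max(T,4d)$ and $X^*=\sqrt{AU/d}\,G$, so that $\mathbb E|X^*|^2\le11A$.

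Under $p_\sigma$, the statistic $y=|x|^2/A$ has the law of $(U+e)\omega$, where $e=\sigma^2d/A$ and $\omega=|G|^2/d$. This law is stochastically increasing in $\sigma$. Its density is

$$m_\sigma(y)=\mathbb E\big[\omega^{-1}k(y/\omega-e)\big].$$

Let $\sigma\in[1,2]$ and $y\in[4,5]$. Then $e\le1$, and the integrand vanishes unless $\omega\ge1/3$. Hence $m_\sigma$, $|m_\sigma'|$ and $|m_\sigma''|$ are at most $C$. The event $\omega\in[1/2,2]$ has probability at least $c$ in every dimension, and on it $y/\omega-e\in[1,10]$. Hence $m_\sigma\ge c$.

**A slow observable.** Let $\beta(y)=((y-4)(5-y))_+^3$, $F(y)=\int_0^y\beta$ and $\Theta(\sigma)=\mathbb E_{p_\sigma}F(y)$. The same event shows that $\partial_e\Theta=\mathbb E[\omega\beta(y)]\ge c$ for $\sigma\in[1,2]$. Therefore

$$\Theta(2)-\Theta(1)\ge c\,d/A. \tag{8}$$

Since $|\nabla y|^2=4y/A$, the Langevin generator at level $\sigma$ acts by

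$$LF=\frac4A(y\beta'+b\beta),\qquad (LF)'=\frac4A\big(y\beta''+(1+b)\beta'+b'\beta\big),\qquad b=1+\frac{y\,m_\sigma'}{m_\sigma}.$$

Both $b$ and $b'$ are bounded on $[4,5]$. Near the endpoints the positive term $y\beta''$ dominates, and elsewhere $\beta\ge c$. Thus

$$(LF)'\ge-C\beta/A\qquad\text{for }\sigma\in[1,2]. \tag{9}$$

**Stochastic ordering.** Suppose first that the schedule is piecewise constant, with a jump to level $1$ appended at time $T$. At a fixed level, $|x_t|$ is a one-dimensional strong Markov process with continuous paths. Coalescing two copies when they meet shows that it preserves stochastic order. It also preserves the radial law of $p_\sigma$. Each jump of the schedule makes the target stochastically smaller. By induction,

$$W_t(z):=\mathbb P(y(x_t)>z)-\mathbb P_{p_{\sigma_t}}(y>z)\ge0\qquad\text{for all }z,t .$$

Let $I(t)=\mathbb EF(y(x_t))-\Theta(\sigma_t)=\int\beta W_t\ge0$. While the level is a constant $\sigma\le2$, Itô's formula, the identity $\mathbb E_{p_\sigma}LF=0$ and (9) give

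$$I'=\sigma^2\int(LF)'\,W_t\ge-CI/A .$$

At each jump, $I$ increases by the decrease in $\Theta$. By (8), the jumps that land in $[1,2]$ contribute at least $c\,d/A$ in total. So $I(T)\ge e^{-CT/A}c\,d/A\ge c'd/A$.

A general monotone schedule is a bounded almost-everywhere limit of piecewise constant ones. The coefficients of (2) are continuous in $\sigma$, and locally Lipschitz with linear growth uniformly in $\sigma\in[1,\sigma_{\max}]$. The solutions therefore converge in probability, and the bound on $I(T)$ passes to the limit. Since $0\le F\le1$, the theorem follows. ∎

### C.2 Proof of Proposition 4.2

Write $\sigma_n$ for the level used at step $n$, and put $\sigma_N=1$. For data $\mathcal N(0,\tau I)$, the target variance is $w_n=\tau+\sigma_n^2$. The iterate is $\mathcal N(0,(w_n+e_n)I)$, where $e_0=\sigma_{\max}^2-\sigma_0^2$ and

$$e_{n+1}=(1-r_n)^2e_n+r_n^2w_n+(\sigma_n^2-\sigma_{n+1}^2),\qquad r_n=\eta\sigma_n^2/w_n .$$

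All terms are nonnegative. By [21, Theorem 1.1], the total variation error is at least $\frac1{100}\min(1,\sqrt d\,e_N/w_N)$.

Take $\tau=\max(N\eta,8)$. Once $\sigma_n\le2$, we have $r_n\le4\eta/\tau\le1/2$. So $e_N\ge3e^{-16}$ and $e_N/w_N\ge c/\tau$. This settles the case $N\eta\le8$.

If $N\eta>8$, consider also $\tau=0$. Then $e_N\ge\eta^2\sum_{j<N}(1-\eta)^{2j}\ge\eta/3$. The claim follows from $\max(\eta,1/(N\eta))\ge N^{-1/2}$. ∎

## Appendix D Proof of Theorem 4.1

We may assume $T\mathcal L\le1$. Put $h=\kappa\eta$. The parameters satisfy

$$\kappa d\Lambda=\epsilon,\qquad\eta\le\kappa/\sqrt d,\qquad\epsilon/N=\kappa^2\eta d,\qquad e^\Lambda\ge d/\epsilon .$$

It follows that $\eta d\le\epsilon$, $\ (\eta d)^5\lesssim1/N$, $\ N/\epsilon\lesssim e^{6\Lambda}$, and

$$\eta^4d^{7/2}+h^2d^2+\frac{\epsilon^2h^2d}{\eta}\lesssim\frac{\epsilon^2}N,\qquad \eta^3d+h^2d^2+\kappa hd+\eta hd^{3/2}\lesssim\frac\epsilon N. \tag{10}$$

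Define

$$\psi_\sigma=\sigma^2\big(\tfrac12\Delta\log p_\sigma+\tfrac14|s_\sigma|^2\big),\qquad f_\sigma=(1+\kappa\ell_\sigma)\psi_\sigma,\qquad\phi_\sigma=1+\kappa\ell_\sigma+\eta f_\sigma .$$

In this appendix, $q_n$ denotes $p_\sigma\phi_\sigma$ at $\sigma=\sigma_{n\eta}$. In Sections D.1 and D.2 we fix a level, rescale space so that it equals $1$, and drop the subscript.

### D.1 Posterior moments

Let $Y=X^*-\mathbb E[X^*\mid X]=-Z-s$. Set

$$\Sigma=\mathbb E[Y^{\otimes2}\mid X],\qquad K=\mathbb E[Y^{\otimes3}\mid X],\qquad H=\Sigma-I,\qquad\bar\zeta=\mathbb E[\zeta\mid X].$$

Posterior expectations are differentiated by the rule $\nabla\mathbb E[F\mid X]=\mathbb E[\nabla_xF+F\otimes Y\mid X]$, where $\nabla_x$ holds $X^*$ fixed. This gives $\nabla s=H$, $\nabla\Sigma=K$, and

$$\nabla\bar\zeta=-2s+\mathbb E[Y\zeta\mid X],\qquad\nabla^2\bar\zeta=2I-4\Sigma+\mathbb E[(Y^{\otimes2}-\Sigma)\zeta\mid X]. \tag{11}$$

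We also have $\bar\zeta=\operatorname{tr}\Sigma+|s|^2-d$, so

$$\psi=\tfrac12\bar\zeta-\tfrac14|s|^2\in\big[-\tfrac d2,\ \tfrac12\mathbb E[|Z|^2\mid X]\big],\qquad 2\nabla\psi=\operatorname{div}\Sigma+\Sigma s-s. \tag{12}$$

In particular $\phi\ge1/2$. The function $\ell$ and all its derivatives have finite moments of every order, which justifies the integrations by parts below.

Let $M=1+\ell(X)/(d\Lambda)+\mathbb E[|Z|^4\mid X]^{1/2}/d$, so that $\|M\|_r\le C_r$. The following bounds hold pointwise:

$$|s|^2,\ \operatorname{tr}\Sigma,\ \|H\|_{\rm op},\ |\psi|\lesssim dM,\qquad\phi\lesssim M^2,\qquad|\nabla\phi|\lesssim(\kappa\sqrt d+\eta d^{3/2})M^3. \tag{13}$$

Write $A=O_*(t)$ if $\mathbb E[M^j|A|^2]\le C_jt^2$ for every fixed $j$. Multiplying such a quantity by a factor from (13) multiplies $t$ by the corresponding bound, with the power of $M$ omitted.

Let $(Z',Y')$ be a conditionally independent copy of $(Z,Y)$ given $X$. Put $\Omega=\langle Y,Y'\rangle$, so that $|\mathbb E[Y^{\otimes k}\mid X]|^2=\mathbb E[\Omega^k\mid X]$.

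**Lemma D.1.** *We have*

$$\Sigma,\,H=O_*(d^{3/4}),\qquad K,\,\nabla\psi,\,\nabla f=O_*(d^{5/4}),\qquad\operatorname{div}K,\,\nabla^2f=O_*(d^{7/4}).$$

*Moreover,*

$$\mathbb E[\phi^2\Omega^4e^{\eta|\Omega|}]\lesssim d^{7/2},\qquad\mathbb E[\phi\,\mathbf 1_{\phi>4}]\lesssim\epsilon/N,\qquad\int|\partial_{\log\sigma}(p_\sigma f_\sigma)|\lesssim d^{3/2}.$$

*Proof.* Given $X^*$, we have $\nabla_xY=-\Sigma$. Gaussian integration by parts and $\mathbb E[Y\mid X]=0$ give

$$\mathbb E[|Y|^2\zeta]=\mathbb E\,\Delta_x|Y|^2=2\mathbb E|\Sigma|^2-2\mathbb E\langle Y,\operatorname{div}\Sigma\rangle=2\mathbb E\,\Omega^2 .$$

By Cauchy–Schwarz, $\mathbb E\,\Omega^2\lesssim d^{3/2}$.

Let $\bar M=M+(|Z|^2+|Z'|^2)/d$. Then $|\Omega|\le|Z|^2+|Z'|^2+2|s|^2\le2d\bar M$. By convexity, $\mathbb Ee^{4\eta|\Omega|}\le\mathbb Ee^{16\eta|Z|^2}\lesssim1$. Chebyshev's inequality and Lemma A.1 give $\mathbb P(\bar M>C)\lesssim1/d$. Splitting on this event and applying Hölder's inequality yields

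$$\mathbb E[\bar M^je^{\eta|\Omega|}\Omega^2]\le C_j\big(d^{3/2}+d^2\cdot d^{-1/2}\big).$$

This proves the claims for $\Sigma$, $H$, $K$ and $\Omega^4$.

By (11) and Hölder's inequality, $\bar\zeta=O_*(\sqrt d)$, $\ \nabla\bar\zeta=O_*(d)$, and $\nabla^2\bar\zeta,\ \Delta\bar\zeta=O_*(d^{3/2})$. Also $\nabla|s|^2=2Hs=O_*(d^{5/4})$ and $\nabla^2|s|^2=2(H^2+Ks)=O_*(d^{7/4})$. The remaining derivative bounds follow from (12), from $\operatorname{div}K=\nabla^2(\bar\zeta-|s|^2)$, and from the product rule with $\nabla\ell=-s$ and $\kappa d\le1$.

If $\phi>4$, then $\kappa\ell>1$ or $\eta\psi>1$. By Lemma A.1 and (12), these events have probabilities at most $Ce^{\Lambda-\Lambda/(2\epsilon)}$ and $2^{d/2}e^{-1/(2\eta)}$ respectively. Both are $O(e^{-12\Lambda})$, so Cauchy–Schwarz gives the tail claim.

Finally, at $\sigma=1$ we have $\partial_{\log\sigma}\log p=-\partial_{\log\sigma}\ell=\bar\zeta$, and

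$$\partial_{\log\sigma}\psi=2\psi+\tfrac12\Delta\bar\zeta+\tfrac12\langle s,\nabla\bar\zeta\rangle=O_*(d^{3/2}).$$

The product rule gives the last claim. ∎

### D.2 One step of the sampler

Fix a measurable $g:\mathbb R^d\to[0,1]$. Let $\tilde g(w)$ and $v(w)$ be the mean and variance of $g(w+\sqrt{2\eta}\,\xi)$, where $\xi\sim\mathcal N(0,I)$. Parseval's identity for Hermite polynomials reads

$$v(w)=\sum_{k\ge1}\frac{(2\eta)^k}{k!}|\nabla^k\tilde g(w)|^2 . \tag{14}$$

For $r\ge2$ and $z=|w'-w|/\sqrt{2\eta}$, we also have

$$v(w')\le2v(w)+C_rz^r. \tag{15}$$

This is trivial for $z>1$. For $z\le1$, let $J$ be the likelihood ratio of the two Gaussians. Then $v(w')\le\mathbb E[J(g-\tilde g(w))^2]\le2v(w)+\mathbb E|J-1|^r$, and $\mathbb E|J-1|^r\le C_rz^r$.

Let $\rho=\sqrt{1-2\eta}$ and $\eta'=1-\rho$. Then $\eta=\eta'-\eta'^2/2$ and $\eta'^2\le2\eta^2$. We use three centers:

$$\hat W=X+\eta\hat s(X),\qquad W=X+\eta's(X),\qquad W^\circ=W+\eta'Y=X^*+\rho Z .$$

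Put $V_n(g)=\mathbb E\,v(W)+1/N$. By (15) with $r=10$, we have $V^\circ:=\mathbb E\,v(W^\circ)\lesssim V_n(g)$. Let $P_n$ be the transition kernel of step $n$ of (3).

**Proposition D.2.** *For every such $g$,*

$$\Big|\int(P_ng)\,q_n-\int g\,q_{n+1}\Big|\lesssim\Big(\frac{\epsilon^2}N+\eta\mathcal L_n\Big)^{1/2}V_n(g)^{1/2}+\frac\epsilon N+\eta\mathcal L_n .$$

*Proof.* Write $\approx$ for equality up to the right side. By (10), we may discard $a\sqrt{V_n(g)}$ whenever $a^2$ is bounded by the first sum in (10). We may also discard any term bounded by the second sum. We start from $\int(P_ng)q_n=\mathbb E[\phi\,\tilde g(\hat W)]$.

**Step 1: score error.** Let $e=\hat s-s$. By (14), $|\nabla^2\tilde g|\lesssim1/\eta$. Taylor expansion at $W$ gives

$$\tilde g(X+\eta s)=\tilde g(W)-\tfrac12\eta'^2\langle s,\nabla\tilde g(W)\rangle+O(\eta^3|s|^2),$$

$$|\tilde g(\hat W)-\tilde g(X+\eta s)|\lesssim\sqrt{\eta\,v(W)}\,|e|+\eta|e|^2+\eta^3|s|^2 .$$

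Use the second bound on $\{\phi\le4\}$, and the trivial bound $1$ elsewhere. By Lemma D.1,

$$\mathbb E[\phi\tilde g(\hat W)]\approx\mathbb E[\phi\tilde g(W)]-\tfrac12\eta'^2\,\mathbb E[\phi\langle s,\nabla\tilde g(W)\rangle]. \tag{16}$$

**Step 2: Euler error.** Expand the entire function $\tilde g$ at $W$:

$$\mathbb E[\tilde g(W^\circ)\mid X]=\tilde g(W)+\tfrac12\eta'^2\langle\Sigma,\nabla^2\tilde g(W)\rangle+\tfrac16\eta'^3\langle K,\nabla^3\tilde g(W)\rangle+\mathrm{rem}.$$

By (14) and Cauchy–Schwarz,

$$\mathrm{rem}^2\le v(W)\sum_{k\ge4}\frac{\eta^k}{k!}\mathbb E[\Omega^k\mid X]\le v(W)\,\eta^4\,\mathbb E[\Omega^4e^{\eta|\Omega|}\mid X].$$

So the remainder can be discarded, with $a^2\lesssim\eta^4d^{7/2}$.

Since $\nabla W=I+\eta'H$, integration by parts against $p$ gives, for a symmetric $k$-tensor field $A$,

$$\mathbb E[\phi\langle A,\nabla^k\tilde g(W)\rangle]=-\mathbb E\big\langle\phi(\operatorname{div}A+As)+A\nabla\phi,\ \nabla^{k-1}\tilde g(W)\big\rangle-\eta'\,\mathbb E[\phi\langle AH,\nabla^k\tilde g(W)\rangle].$$

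Now apply (13), (14) and Lemma D.1, including the prefactor $\eta'^k$.

- For $A=K$, the whole expression has $a^2\lesssim\eta^4d^{7/2}+\eta^5d^{9/2}$.
- For $A=\Sigma$, the terms containing $\nabla\phi$ or $H$ have $a^2\lesssim\eta^3d^{3/2}(\kappa^2d+\eta^2d^3)+\eta^4d^{7/2}$.

All of these can be discarded, since $\eta d\le1$. Combining the surviving term with (16) and (12),

$$\mathbb E[\phi\tilde g(\hat W)]\approx\mathbb E[\phi\tilde g(W^\circ)]+\eta'^2\,\mathbb E[\phi\langle\nabla\psi,\nabla\tilde g(W)\rangle].$$

We make two replacements in the last term. First,

$$\eta'^2\phi\nabla\psi-\eta^2\nabla f=(\eta'^2-\eta^2)\phi\nabla\psi+\eta^3f\nabla\psi+\eta^2\kappa\psi s=O_*(\eta^3d^{9/4}+\eta^2\kappa d^{3/2}).$$

Replacing $\eta'^2\phi\nabla\psi$ by $\eta^2\nabla f$ thus costs $a^2\lesssim\eta^5d^{9/2}+\eta^3\kappa^2d^3$. Second, (14) and (15), applied along the segment from $W$ to $W^\circ$, give

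$$|\nabla\tilde g(W^\circ)-\nabla\tilde g(W)|\lesssim|Y|\big(v(W)+(\eta|Y|^2)^5\big)^{1/2}.$$

Replacing $W$ by $W^\circ$ thus costs $a^2\lesssim\eta^4\,\mathbb E[|\nabla f|^2\operatorname{tr}\Sigma]\lesssim\eta^4d^{7/2}$. We obtain

$$\int(P_ng)q_n\approx\mathbb E[\phi\tilde g(W^\circ)]+\eta^2\,\mathbb E\langle\nabla f,\nabla\tilde g(W^\circ)\rangle. \tag{17}$$

**Step 3: conditioning on the data point.** Given $X^*$, view functions of $X$ as functions of $Z$. Let $\mathcal A=\Delta-\langle Z,\nabla\rangle$, and let $Q$ be the Ornstein–Uhlenbeck operator with correlation $\rho$. On Hermite polynomials of degree $k$, they act by $-k$ and $\rho^k$ respectively. We have $\tilde g(W^\circ)=Qg$ and $\nabla\tilde g(W^\circ)=\rho^{-1}\nabla Qg$. So (17) becomes

$$\int(P_ng)q_n\approx\mathbb E[g\,Q(1+\kappa\ell)]+\eta\,\mathbb E[g\,(Q-\eta\rho^{-1}Q\mathcal A)f]. \tag{18}$$

Let $g^{(k)}$ be the degree-$k$ component of $g$. Then $V^\circ=\sum_k(1-\rho^{2k})\|g^{(k)}\|_2^2$, and $1-\rho^{2k}\ge c\min(1,\eta k)$.

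Let $\mathcal R$ be either $Q-I-\eta\mathcal A$ or $Q-I-\eta\rho^{-1}Q\mathcal A$. The corresponding multipliers are $\rho^k-1+\eta k$ and $\rho^k-1+\eta k\rho^{k-1}$. Both are $O(\eta k\min(1,\eta k))$. Hence, for $F\in\{\ell,f\}$,

$$|\mathbb E[g\,\mathcal RF]|\lesssim\eta\|\mathcal AF\|_2\sqrt{V^\circ},\qquad\|\mathcal AF\|_2^2=\mathbb E|\nabla^2F|^2+\mathbb E|\nabla F|^2. \tag{19}$$

For $F=f$, including the prefactor $\eta$ in (18), this costs $a^2\lesssim\eta^4d^{7/2}$. So the second term of (18) is $\approx\eta\int gpf$. Let a subscript $+$ denote the next level, $e^{-h}$. The last claim of Lemma D.1 gives $\eta\int|p_+f_+-pf|\lesssim\eta hd^{3/2}$. The second term of (18) is therefore $\approx\eta\int gp_+f_+$.

**Step 4: motion of the target.** It remains to show that $\mathbb E[g\,Q(1+\kappa\ell)]\approx\int gp_+(1+\kappa\ell_+)$.

Write $p_+/p=1+w=\mathbb E[J_h\mid X]$, where

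$$J_h=\exp\big(dh-(e^{2h}-1)|Z|^2/2\big)=1-h\zeta+O\big(h^2(d+|Z|^2)^2\big).$$

The expansion holds for all $Z$, because the exponent is at most $1$. We have $\ell_+=\ell-\log(1+w)$ and $0\le(1+w)\log(1+w)-w\le w^2$. Therefore

$$\mathbb E[g\,Q(1+\kappa\ell)]-\int gp_+(1+\kappa\ell_+)=\mathbb E\big[g\big(\kappa(Q-I)\ell+h\zeta+h\kappa(\ell-1)\zeta\big)\big]+O(h^2d^2).$$

The cancellation behind (6) now appears in the form

$$\mathbb E[\mathcal A\ell\mid X]=-\Delta p/p=-\mathbb E[\zeta\mid X].$$

The first two terms therefore equal $\kappa\,\mathbb E[g(Q-I-\eta\mathcal A)\ell]$. By (19) they can be discarded, with $a^2\lesssim h^2\,\mathbb E(|H|^2+|s|^2)\lesssim h^2d^2$.

For the third term, let $B=h\kappa(\ell-1)\zeta$. Gaussian integration by parts gives $\mathbb E[B\mid X^*]=h\kappa\,\mathbb E[d-\operatorname{tr}\Sigma\mid X^*]$, which has $L^1$ norm at most $2h\kappa d$. Also $\|B\|_2\lesssim\epsilon h\sqrt d$ and $\mathbb E\operatorname{Var}(g\mid X^*)\le V^\circ/(2\eta)$. Hence

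$$|\mathbb E[gB]|\lesssim h\kappa d+\epsilon h\sqrt{d/\eta}\,\sqrt{V^\circ},$$

which can be discarded by (10). ∎

### D.3 Summing over the steps

Let $g_N$ be the indicator of a Borel set, and put $g_n=P_ng_{n+1}$. Let $S=\sum_{n<N}V_n(g_{n+1})$. We first show that $S\lesssim1$.

At step $n$, let $\hat V_n=\mathbb E\,v(\hat W)$ for the function $g_{n+1}$. By (15) with $r=2$,

$$V_n(g_{n+1})\lesssim\hat V_n+\eta\mathcal L_n+1/N,\qquad\text{so}\qquad S\lesssim1+\sum_n\hat V_n .$$

Since $\phi\ge1/2$,

$$\tfrac12\hat V_n\le\int\big(P_n(g_{n+1}^2)-g_n^2\big)q_n .$$

Squaring is $2$-Lipschitz on $[0,1]$, so $V_n(g^2)\le4V_n(g)$. Apply Proposition D.2 to $g_{n+1}^2$, telescope, and use Cauchy–Schwarz:

$$\sum_n\hat V_n\lesssim\int q_N+\sqrt{(\epsilon^2+T\mathcal L)S}+\epsilon+T\mathcal L\lesssim1+\sqrt S .$$

Hence $S\lesssim1$. Applying Proposition D.2 to $g_{n+1}$ itself and telescoping now gives

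$$\Big|\int g_0q_0-\int g_Nq_N\Big|\lesssim\epsilon+\sqrt{T\mathcal L}.$$

By Lemma A.1 and (13), $\int|q_n-\pi_{n\eta}|\lesssim\kappa d\Lambda+\eta d\lesssim\epsilon$. By convexity of KL and Pinsker's inequality, the initial law is within $R/(2\sigma_{\max})\le\epsilon$ of $\pi_0$ in total variation. Since $\mathbb E\,g_0(x_0)=\mathbb E\,g_N(x_N)$ and the Borel set was arbitrary, the theorem follows. ∎
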